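# LOCATING THE BEST CONSTANT STEP SIZE OF POPOV'S METHOD FOR MONOTONE AFFINE EQUATIONS AND REGULAR POLYHEDRAL VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**KEYWORDS:** Variational inequality; Pseudomonotonicity; Popov's method; Self-adaptive algorithm; Optimal step size

**ABSTRACT**

Self-adaptive versions of Popov's method test whether the step size is safe. We show that a closely related test tells on which side the *best* constant step size lies. Consider an unconstrained monotone affine problem, whose matrix need not be normal or invertible, and measure a run of fixed length by a discounted maximum of its residuals. If one inequality between consecutive iterates holds, no shorter step does better from the same point by more than a constant factor. If it fails, no longer step does. The factor depends only on the discount, and bisection finds a step that is optimal up to such a factor. We then build a randomized algorithm on this test, which converges for every solvable Lipschitz pseudomonotone variational inequality. If the feasible set is polyhedral and the solution is regular, then almost surely the algorithm either stops at the solution or its step sizes tend to the optimal one and it attains the best local rate of constant-step Popov iterations.

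## 1. Introduction

Given a nonempty closed convex set $C\subset\mathbb R^M$ and a mapping $A:C\to\mathbb R^M$, we study the problem
$$\text{find } x^*\in C \text{ such that } \langle A(x^*),y-x^*\rangle\ge0\quad\forall y\in C. \tag{VI(A,C)}$$
Popov's method [1] needs one value of $A$ per iteration, where the extragradient method [2] needs two:
$$\begin{cases}x^{n+1}=P_C(x^n-\lambda A(y^n)),\\ y^{n+1}=P_C(x^{n+1}-\lambda A(y^n)).\end{cases}\tag{1}$$
Following Hai [3], Linh and Thang [4] use a variable step $\lambda_n$, which is multiplied by $\delta\in(0,1)$ whenever the test
$$\lambda_n\|A(y^n)-A(y^{n-1})\|\le\rho\|y^n-y^{n-1}\|\tag{2}$$
fails. They prove convergence for pseudomonotone $L$-Lipschitz mappings when $\rho<1/3$. In their experiment, this rule needs about 3.6 to 7 times fewer iterations than the constant step $0.3/L$. Their analysis, however, only bounds the final step from below. Does a test like (2) carry information about the best step for the problem at hand?

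Other adaptive methods, such as [5] and the recent [6], also come with lower bounds on their steps in terms of Lipschitz constants. Optimal steps for (1) were computed by Zhang and Yu [7] and by de Montbrun and Renault [8]. Those results are asymptotic, concern unconstrained bilinear games, and require the extreme singular values of the payoff matrix. They include the skew-symmetric case of the rate function $R$ below.

We answer the question with the test
$$\sqrt2\,\|x^{n+1}-y^n\|\le\|y^n-x^n\|.\tag{3}$$
It is closely tied to (2). Put $h_n=2\|x^{n+1}-y^n\|^2-\|y^n-x^n\|^2$, so that (3) reads $h_n\le0$. Without constraints and with a constant step, (2) with $\rho=1/2$ is exactly $2h_n\le h_{n-1}$. We prove three results.

- For unconstrained monotone affine problems, one evaluation of (3) excludes either all shorter steps or all longer steps, up to a constant factor in a discounted residual (Theorem 3.1). This holds for every starting point $x^0=y^0$ and every number of iterations.
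- At a regular solution of a polyhedral problem, the algorithm of [4] is asymptotically at least as fast as (1) with any constant step not exceeding its final step (Theorem 3.2).
- In the same setting, a randomized algorithm based on (3) almost surely attains the best local rate over all constant steps, without knowing any constant of the problem (Theorem 3.3).

We know of no earlier comparison of this kind for general monotone matrices. Several ingredients are borrowed. Test (3) has the form of the relative error criterion of Solodov and Svaiter [9]. Our main tool is von Neumann's inequality [10], which is classical in the stability theory of time discretizations [11]. Carmon and Hinder [12] used bisection on a computable certificate to tune stochastic gradient descent, with a worst-case bound as the benchmark. Our safeguard is of a standard type; see [13].

Section 2 collects the tools. Section 3 contains the three theorems and an example.

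## 2. Preliminaries

The mapping $A$ is *pseudomonotone* if $\langle A(y),x-y\rangle\ge0$ implies $\langle A(x),x-y\rangle\ge0$ for all $x,y\in C$. A real matrix $J$ is *monotone* if $\langle Jv,v\rangle\ge0$ for all $v$. We let real matrices act on complex vectors when needed.

Let $\Pi=\{t\in\mathbb C:\operatorname{Re}t\ge0\}$. The eigenvalues of a monotone matrix $J$ lie in $\Pi$. If $Jv=\omega v$ and $\operatorname{Re}\omega=0$, then $(J+J^\top)v=0$, so $v$ is also an eigenvector of $J^\top$. Thus the eigenvalues on the imaginary axis are semisimple. Consequently $f(J)$ is defined, through the Jordan form, for every $f$ that is continuous on $\Pi$ and holomorphic in its interior. The map $f\mapsto f(J)$ preserves sums and products.

**Proposition 2.1** (von Neumann [10]). *For such $J$ and $f$, we have $\|f(J)\|\le\sup_\Pi|f|$.*

The roots of $\zeta^2-(1-2t)\zeta-t=0$ are
$$z_\pm(t)=\tfrac12\left(1-2t\pm\sqrt{1+4t^2}\right).$$
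We take the principal square root for $\operatorname{Re}t>0$ and extend it to $\Pi$ by continuity.

**Lemma 2.1.** *Let $t\in\Pi$.*

(i) *$|2z_+-1|\le1$, $\ \frac12\le|z_+|\le1$, $\ \operatorname{Re}z_-\le\frac12$, and $\max\{|z_+|,|z_-|\}\ge1/\sqrt2$.*

(ii) *If $t\ne0$, then $|z_+(\lambda t)|$ is strictly decreasing in $\lambda\ge0$.*

(iii) *$|z_+(t)|\le(1+\sqrt{2\eta})\,|z_+((1+\eta)t)|$ for all $\eta\ge0$.*

*Proof.* Put $w=2z_+-1$. Then
$$1/w=\sqrt{1+4t^2}+2t,\qquad 2z_--1=-1/w,\qquad 4t=1/w-w.$$
If $\operatorname{Re}t>0$, the first identity gives $\operatorname{Re}w>0$. Then $4\operatorname{Re}t=(|w|^{-2}-1)\operatorname{Re}w$ gives $|w|<1$. By continuity, $\operatorname{Re}w\ge0$ and $|w|\le1$ on $\Pi$. This proves the first three claims of (i). The last follows from $|z_+|^2+|w|^2|z_-|^2=(1+|w|^2)/2$.

For (ii), write $w=w(\lambda t)$ and differentiate $4\lambda t=1/w-w$. When $w\ne\pm i$,
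$$\lambda\frac{d}{d\lambda}\log|z_+(\lambda t)|=-\operatorname{Re}\frac{w(1-w)}{1+w^2}=-\frac{|1-w|^2\operatorname{Re}w+|w|^2(1-|w|^2)}{|1+w^2|^2}.$$
This is negative unless $w=1$, that is, unless $\lambda=0$. The case $w=\pm i$ occurs for at most one $\lambda$, so (ii) follows.

For (iii), let $w=w(t)$ and $w'=w((1+\eta)t)$. Subtracting their equations gives $(w-w')(1+ww')=\eta w'(1-w^2)$. Moreover,
$$|1+ww'|^2-|w-w'|^2=(1-|w|^2)(1-|w'|^2)+4\operatorname{Re}w\operatorname{Re}w'\ge0.$$
Hence $|w-w'|^2\le2\eta$, and (iii) follows from $|z_+|\ge1/2$. ∎

For a monotone matrix $J$, put $Z_\pm=Z_\pm(\lambda)=z_\pm(\lambda J)$. These matrices commute, $\|Z_+\|\le1$, and
$$Z_++Z_-=I-2\lambda J,\qquad Z_+Z_-=-\lambda J.\tag{4}$$
We will also use the elementary identity
$$2\|r'-r\|^2-\|r\|^2=\|2r'-r\|^2-2\|r'\|^2.\tag{5}$$

**Lemma 2.2.** *Let $J$ be monotone, $\lambda>0$, $\eta\ge0$ and $\lambda'=(1+\eta)\lambda$. For all vectors $r,r'$ and all $n\ge0$:*

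(i) $\|Z_+(\lambda')^nr\|\le\|Z_+(\lambda)^nr\|\le(1+\sqrt{2\eta})^n\|Z_+(\lambda')^nr\|$;

(ii) $\|Z_-(\lambda)^nr\|\le\|Z_-(\lambda')^nr\|$;

(iii) $\|r'\|\le\|r'-r\|+2\|r'-Z_-r\|$;

(iv) *if $\sqrt2\|r'-r\|>\|r\|$, then $\|r'\|\le\|r\|/\sqrt2+2\|r'-Z_+r\|$.*

*Proof.* Let $f(t)=z_+(\lambda't)/z_+(\lambda t)$. Lemma 2.1 and Proposition 2.1 give $\|f(J)\|\le1$ and $\|f(J)^{-1}\|\le1+\sqrt{2\eta}$. Since $z_-(t)=-t/z_+(t)$, we have
$$Z_+(\lambda')=f(J)Z_+(\lambda),\qquad Z_-(\lambda)=(\lambda/\lambda')f(J)Z_-(\lambda').$$
All these matrices commute, which proves (i) and (ii).

The function $z_-/(z_--1)$ is bounded by 1 on $\Pi$, so $\|Z_-r\|\le\|(Z_--I)r\|$. With $\xi=r'-Z_-r$, this reads $\|r'-\xi\|\le\|r'-r-\xi\|$, and (iii) follows.

In (iv), identity (5) and $\|2Z_+-I\|\le1$ give
$$\sqrt2\|r'\|<\|2r'-r\|\le\|r\|+2\|r'-Z_+r\|.\qquad∎$$

Suppose in addition that $J$ is invertible, and let $R_\pm(\lambda)=\max_\omega|z_\pm(\lambda\omega)|$, where $\omega$ runs over its eigenvalues. Then
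$$R(\lambda)=\max\{R_+(\lambda),R_-(\lambda)\}$$
is the spectral radius of the linear Popov iteration $(x,y)\mapsto(x-\lambda Jy,\ x-2\lambda Jy)$. By Lemma 2.1, $R_+$ decreases strictly from 1. Since $|z_-|=|t|/|z_+|$, the function $R_-$ increases strictly from 0 to $\infty$. So $R$ has a unique minimizer $\lambda^*$, and
$$R^*:=R(\lambda^*)=R_+(\lambda^*)=R_-(\lambda^*)\in[1/\sqrt2,\,1).$$

For nonlinear problems, let $N_C$ denote the normal cone and put $\Delta(x)=\|x-P_C(x-A(x))\|$.

**Definition 2.1.** Let $C$ be polyhedral. A solution $x^*$ of VI(A,C) is *regular* if:

1. $-A(x^*)$ lies in the relative interior of $N_C(x^*)$, and $V:=N_C(x^*)^\perp\ne\{0\}$;
2. $A(y)=A(x^*)+B(y-x^*)+O(\|y-x^*\|^{1+\nu})$ as $y\to x^*$ in $C$, for some matrix $B$ and some $\nu>0$;
3. the operator $J=P_VB|_V$ is invertible on $V$.

**Lemma 2.3.** *Let $A$ be continuous and pseudomonotone, and let $x^*$ be regular.*

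(i) *There is $\varepsilon>0$ such that $P_C(x^*-\lambda A(x^*)+h)=x^*+P_Vh$ whenever $\lambda>0$ and $\|h\|\le\varepsilon\min\{1,\lambda\}$.*

(ii) *$J$ is monotone.*

(iii) *For $x\in C$ near $x^*$, $\Delta(x)$ lies between two positive multiples of $\|x-x^*\|$. Moreover, $x^*$ is the only solution.*

*Proof.* For small $v\in V$, the point $x^*+v$ lies in $C$ and has the same active constraints as $x^*$, hence the same normal cone. This cone spans $V^\perp$. By condition 1, it contains $-\lambda A(x^*)+P_{V^\perp}h$ when $\|h\|\le\varepsilon\lambda$. This proves (i).

Since $P_VA(x^*)=0$, pseudomonotonicity gives $\langle A(x^*+v),v\rangle\ge0$ for small $v\in V$. Condition 2 then yields (ii).

With $h=x-x^*$, part (i) gives
$$x-P_C(x-A(x))=P_{V^\perp}h+P_VBh+o(\|h\|).$$
The linear part is injective by condition 3, which proves the bounds on $\Delta$. Thus $x^*$ is an isolated solution. It is unique because the solution set is convex [14, Theorem 2.3.5]. ∎

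By (i), $R(\lambda)$ is the spectral radius of the linearization of (1) at a regular solution. We call it the *local rate* of the constant step $\lambda$.

## 3. Main Results

We begin with $C=\mathbb R^M$ and $A(x)=Jx-b$, where $J$ is monotone. Fix $x^0=y^0$, an integer $N\ge1$ and a discount $\theta\in(1/\sqrt2,1)$. For a sequence $f=(f_0,\dots,f_N)$ of vectors, put
$$[f]=\max_{0\le n\le N}\theta^{N-n}\|f_n\|,$$
and call the first index attaining this maximum *critical*.

Run (1) with step $\lambda$, let $r_n=A(y^n)$, and measure the run by
$$E(\lambda)=[r].$$
Always $\|r_N\|\le E(\lambda)$, with equality if no iteration reduces the residual by a factor smaller than $\theta$. Also, any estimate $\|r_n\|\le b_n$ with $b_{n+1}\ge\theta b_n$ gives $E(\lambda)\le b_N$. We say that $\lambda$ *passes* if (3) holds at the critical index of $r$, and *fails* otherwise.

**Theorem 3.1.** *In this affine unconstrained setting, let $\gamma=1-1/(\sqrt2\,\theta)$ and $K=16/\gamma$.*

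(i) *If $\lambda$ passes, then $E(\lambda)\le K\,E(\lambda')$ for all $0<\lambda'\le\lambda$.*

(ii) *If $\lambda$ fails, then $E(\lambda)\le K\,E(\lambda')$ for all $\lambda'\ge\lambda$.*

*Proof.* Set $r_{-1}=0$. For $n\ge0$,
$$x^{n+1}-x^n=-\lambda r_n,\qquad y^n-x^n=-\lambda r_{n-1},\qquad y^{n+1}-y^n=-\lambda(2r_n-r_{n-1}).\tag{6}$$
Thus (3) reads $\sqrt2\|r_n-r_{n-1}\|\le\|r_{n-1}\|$, and
$$r_{n+1}=r_n-\lambda J(2r_n-r_{n-1}).\tag{7}$$
By (4) and induction,
$$r_n-Z_-r_{n-1}=Z_+^nr_0,\qquad r_n-Z_+r_{n-1}=Z_-^nr_0.\tag{8}$$
Let $E_\pm(\lambda)=\max_{0\le n\le N}\theta^{N-n}\|Z_\pm(\lambda)^nr_0\|$. The vector $r_0$ does not depend on $\lambda$. So Lemma 2.2 shows that $E_+$ is nonincreasing and $E_-$ is nondecreasing.

We first claim that
$$\max\{E_+(\lambda),E_-(\lambda)\}\le8E(\lambda)\qquad\forall\lambda>0.\tag{9}$$
From (8) and $\|Z_+\|\le1$, we get $E_-\le(1+\theta^{-1})E$. For $E_+$, put $g_n=\lambda Jr_{n-1}$. Then $g_0=0$, and (7) gives $2g_n=g_{n-1}+r_{n-1}-r_n$ for $n\ge1$. Hence
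$$[g]\le\frac{1+\theta^{-1}}{2-\theta^{-1}}E\le\frac{1+\sqrt2}{2-\sqrt2}E\le4.2E.$$
For $n\ge1$, (8) and (4) give
$$Z_+^nr_0=Z_+(r_{n-1}-Z_-r_{n-2})=Z_+r_{n-1}+g_{n-1}.$$
Therefore $E_+\le\theta^{-1}(E+[g])\le8E$, which proves (9).

Next, let $m$ be the critical index, so that $\|r_{m-1}\|\le\|r_m\|/\theta$. Lemma 2.2(iii) and (iv), applied to the pair $r_{m-1},r_m$, yield
$$\gamma[r]\le\begin{cases}2\theta^{N-m}\|r_m-Z_-r_{m-1}\|&\text{if }\sqrt2\|r_m-r_{m-1}\|\le\|r_{m-1}\|,\\[2pt] 2\theta^{N-m}\|r_m-Z_+r_{m-1}\|&\text{otherwise.}\end{cases}\tag{10}$$
This step does not use (7), so (10) holds for any sequence with $r_{-1}=0$.

If $\lambda$ passes and $\lambda'\le\lambda$, then (8), (9) and (10) give
$$\gamma E(\lambda)\le2E_+(\lambda)\le2E_+(\lambda')\le16E(\lambda').$$
If $\lambda$ fails and $\lambda'\ge\lambda$, the same chain holds with $E_-$. ∎

**Corollary 3.1.** *In the same setting, suppose that $\lambda_1$ passes, $\lambda_2$ fails, and $\lambda_1<\lambda_2\le(1+\frac1{2N^2})\lambda_1$. Then*
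$$\min\{E(\lambda_1),E(\lambda_2)\}\le eK\inf_{\lambda>0}E(\lambda).$$

*Proof.* Theorem 3.1 covers $\lambda\le\lambda_1$ and $\lambda\ge\lambda_2$. For $\lambda$ in between, Lemma 2.2(i) gives
$$\gamma E(\lambda_1)\le2E_+(\lambda_1)\le2(1+1/N)^NE_+(\lambda)\le16e\,E(\lambda).\qquad∎$$

Such a pair is easy to find when $Jr_0\ne0$. As $\lambda\to0$ we have $r_n\to r_0$, so small steps pass. As $\lambda\to\infty$ we have $(-2\lambda)^{-n}r_n\to J^nr_0$, which is nonzero by semisimplicity, so large steps fail. From a passing step $\alpha$ and a failing step $\beta\ge2\alpha$, bisection on $\log\lambda$ reaches the required pair in $O(1+\log N+\log\log(\beta/\alpha))$ runs.

**Remark 3.1.** No other constant can replace $\sqrt2$ in (3) if Theorem 3.1 is to hold for all $\theta$. Let $J$ be multiplication by $i$ on $\mathbb R^2=\mathbb C$, and let $r_0\ne0$. For $\lambda\ne1/2$, one of the roots $z_\pm(i\lambda)$, say $z$, is dominant, and $|z|>1/\sqrt2$. Choose $\theta<|z|$. As $N\to\infty$, the critical index is eventually $N$, and
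$$\frac{\|r_N-r_{N-1}\|}{\|r_{N-1}\|}\to|z-1|,\qquad\frac{E(\lambda)}{E(1/2)}\to\infty.$$
So steps below $1/2$ must pass and steps above $1/2$ must fail. But $|z-1|\to1/\sqrt2$ as $\lambda\to1/2$ from either side.

We now turn to constrained nonlinear problems.

**Assumption 3.1.** The mapping $A$ is pseudomonotone and $L$-Lipschitz on $C$, and VI(A,C) has a solution.

Under this assumption, it is shown in [4, Theorem 3.1 and its proof] that, if their algorithm does not stop, then $x^n$ and $y^n$ converge to the same solution. Moreover, for all large $n$, the step equals a constant $\lambda_\infty>0$ and (2) holds.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $C$ be polyhedral, and let $x^*$ be a regular solution. Every infinite sequence generated by the algorithm of* [4] *satisfies*
$$\limsup_{n\to\infty}\|x^n-x^*\|^{1/n}\le\max\{R_+(\lambda_\infty),1/\sqrt2\}\le\inf_{0<\lambda\le\lambda_\infty}R(\lambda).$$

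*Proof.* The second inequality holds because $R_+$ decreases and $R\ge1/\sqrt2$.

Put $\lambda=\lambda_\infty$ and $r_n=P_VA(y^n)$. By Lemma 2.3(i), for large $n$ the iterates lie in $x^*+V$ and satisfy (6). Regularity gives $r_n=J(y^n-x^*)+o(\|y^n-x^*\|)$, and hence $\|y^n-x^*\|=O(\|r_n\|)$. Therefore (7) holds with an added error $e_n=o(\|r_n\|+\|r_{n-1}\|)$. By (4), the vectors $\xi_n=r_n-Z_-r_{n-1}$ satisfy
$$\xi_{n+1}=Z_+\xi_n+e_n.\tag{11}$$

Since $\rho\le1/2$, (2) and (6) imply $2\|r_n-r_{n-1}\|\le\|2r_{n-1}-r_{n-2}\|$. By (5), this is $2h_n\le h_{n-1}$. So $h_n$ is bounded above by a multiple of $2^{-n}$, and Lemma 2.2(iii) gives
$$\|r_n\|\le\|r_{n-1}\|/\sqrt2+2\|\xi_n\|+O(2^{-n/2}).\tag{12}$$

Fix $q>\max\{R_+(\lambda),1/\sqrt2\}$, so that $S=\sum_{j\ge0}q^{-j-1}\|Z_+^j\|<\infty$. Choose $\eta>0$ with
$$\kappa:=\frac1{\sqrt2\,q}+2S\eta\left(1+\frac1q\right)<1.$$
Choose $n_1$ such that (11), (12) and $\|e_n\|\le\eta(\|r_n\|+\|r_{n-1}\|)$ hold for $n\ge n_1$. Let $U_n=\max_{n_1-1\le j\le n}q^{-j}\|r_j\|$. Iterating (11) and substituting into (12), we obtain
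$$q^{-n}\|r_n\|\le\kappa U_{n-1}+O(1)\qquad\forall n>n_1.$$
Hence $U_n$ is bounded, and $x^{n+1}-x^*=y^{n+1}-x^*+\lambda r_n=O(q^n)$. ∎

The step of [4] never increases, so it can end below $\lambda^*$. The next algorithm moves the step in both directions. Step 1 is a safeguard, Step 2 is a Popov run from a slightly perturbed point, and Step 3 applies the test.

**Algorithm 3.1.**

**Step 0.** Choose $u^1\in C$, $\lambda_1,\mu_1>0$ and $\delta,\rho\in(0,1)$. Set $k=1$.

**Step 1.** Compute
$$v^k=P_C(u^k-\mu_kA(u^k)),\qquad\bar u^k=P_C(u^k-\mu_kA(v^k)).$$
**If** $\mu_k\|A(u^k)-A(v^k)\|\le\rho\|u^k-v^k\|$ **then** $\mu_{k+1}=\mu_k$ **else** $\mu_{k+1}=\delta\mu_k$. Put $\Delta_k=\Delta(\bar u^k)$. **If** $\Delta_k=0$ **then** STOP, since $\bar u^k$ is a solution.

**Step 2.** Let $N_k=\lceil\sqrt k\,\rceil$ and $\theta_k=(1+\frac1{3k})/\sqrt2$. Draw an independent standard Gaussian vector $g^k$. Run (1) with step $\lambda_k$ for $n=0,\dots,N_k$, starting from
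$$x^0=y^0=P_C\big(\bar u^k-\lambda_kA(\bar u^k)+\Delta_kg^k\big).$$
Let $m$ be the first index in $\{0,\dots,N_k\}$ maximizing $\theta_k^{-n}\|x^{n+1}-x^n\|$.

**Step 3.** **If** (3) holds at $n=m$ **then** $\lambda_{k+1}=\frac{k+1}k\lambda_k$ **else** $\lambda_{k+1}=\frac k{k+1}\lambda_k$.

**Step 4.** **If** $\Delta(y^{N_k})\le\Delta_k/k$ and $\|y^{N_k}-\bar u^k\|\le k^{-2}$ **then** $u^{k+1}=y^{N_k}$ **else** $u^{k+1}=\bar u^k$. Increase $k$ by one and GOTO **Step 1**.

Round $k$ uses $N_k+4$ values of $A$. Let $n_k=\sum_{j<k}(N_j+4)$ be the total number used before round $k$.

**Theorem 3.3.** *Let Assumption 3.1 hold.*

(i) *Every infinite sequence $\{u^k\}$ generated by Algorithm 3.1 converges to a solution.*

(ii) *Suppose also that $C$ is polyhedral and $x^*$ is a regular solution. With probability one, either the algorithm stops at $x^*$, or*
$$\lambda_k\to\lambda^*\qquad\text{and}\qquad\limsup_{k\to\infty}\|u^k-x^*\|^{1/n_k}\le R^*=\min_{\lambda>0}R(\lambda).$$

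*Proof.* (i) The step $\mu_k$ is reduced only when $\mu_k>\rho/L$. So for large $k$ it equals a constant $\mu$, and the test in Step 1 holds. For any solution $p$, the projection inequalities and pseudomonotonicity give
$$\begin{aligned}\|\bar u^k-p\|^2&\le\|u^k-p\|^2-\|u^k-v^k\|^2-\|v^k-\bar u^k\|^2+2\mu\langle A(u^k)-A(v^k),\bar u^k-v^k\rangle\\&\le\|u^k-p\|^2-(1-\rho^2)\|u^k-v^k\|^2.\end{aligned}\tag{13}$$
Since $\|u^{k+1}-\bar u^k\|\le k^{-2}$, the sequences $\|u^k-p\|$ and $\|\bar u^k-p\|$ converge to the same limit. Hence $u^k-v^k\to0$, and every cluster point of $\{u^k\}$ is a solution. Taking $p$ to be a cluster point proves (i).

(ii) Assume that the algorithm does not stop. Below, $c$ and $c'$ are positive constants independent of $k$, which may change from line to line, and $k$ is large. Note that $\lambda_1/k\le\lambda_k\le\lambda_1k$.

*Geometric decay.* We have $\|u^k-v^k\|\ge\min\{1,\mu\}\Delta(u^k)$. By (13) and Lemma 2.3(iii), there is $\sigma<1$ with
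$$d_k:=\|\bar u^k-x^*\|\le\sigma\|u^k-x^*\|.$$
If Step 4 accepts $y^{N_k}$, then $\|y^{N_k}-x^*\|\le c\Delta_k/k\le d_k$. Thus $d_k=O(\sigma^k)$, and $\Delta_k$ is comparable to $d_k$.

*The random perturbation.* Put
$$s^k=P_V\big(\bar u^k-x^*-\lambda_kA(\bar u^k)+\Delta_kg^k\big).$$
For each eigenvalue of $J$, fix a unit left eigenvector $\ell$ in the complexification of $V$. Given the past, the real or the imaginary part of $\langle Js^k,\ell\rangle/\Delta_k$ is Gaussian with a fixed positive variance. So $|\langle Js^k,\ell\rangle|\le k^{-2}\Delta_k$ has probability $O(k^{-2})$. Each $\ell$ is also a left eigenvector of every $Z_\pm(\lambda)$. By the Borel–Cantelli lemma, almost surely, for all large $k$ we have $\|g^k\|\le k$ and
$$\|Z_\pm(\lambda)^{N_k}Js^k\|\ge k^{-2}\Delta_kR_\pm(\lambda)^{N_k}\qquad\forall\lambda>0.\tag{14}$$
Fix such a realization. Then $\|s^k\|\le ck\Delta_k$, and Lemma 2.3(i) gives $x^0=y^0=x^*+s^k$.

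*Linearization.* One iteration of (1) multiplies $\max\{\|x^n-x^*\|,\|y^n-x^*\|\}$ by at most $1+2\lambda_kL\le ck$. Since $(ck)^{N_k+2}=e^{o(k)}$, the whole run stays within $e^{o(k)}d_k$ of $x^*$. Lemma 2.3(i) therefore applies to every projection in the run. The vectors $r_n=P_VA(y^n)$, with $r_{-1}=0$, satisfy (6), and $m$ is their critical index for $N=N_k$ and $\theta=\theta_k$.

Let $\tilde y^n$ and $\tilde r_n$ be the iterates and residuals of (1) for the linear mapping $J$ on $V$, with step $\lambda_k$ and starting point $s^k$. By regularity, each iteration of the true run deviates from the linear recursion by at most $e^{o(k)}d_k^{1+\nu}$. These errors are amplified by at most $e^{o(k)}$. Hence
$$\|y^n-x^*-\tilde y^n\|+\|r_n-\tilde r_n\|\le e^{-c'k}\Delta_k\qquad(0\le n\le N_k).\tag{15}$$

*Direction of the update.* Let $E_\pm$ be as in the proof of Theorem 3.1, with initial residual $Js^k$, $N=N_k$ and $\theta=\theta_k$. Here $\gamma=1/(3k+1)$ and $\|Z_\pm(\lambda_k)\|\le ck$. Apply (10) to $r$, apply (8) and (9) to $\tilde r$, and use (15). If the test in Step 3 holds, we obtain
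$$E_-(\lambda_k)\le ckE_+(\lambda_k)+e^{-c'k}\Delta_k.\tag{16}$$
If it fails, (16) holds with $E_+$ and $E_-$ exchanged.

Fix $0<\alpha<\lambda^*<\beta$. Suppose that $\lambda_k\ge\beta$ and the test holds. By the monotonicity of $E_\pm$, (16) remains true with $\beta$ in place of $\lambda_k$. Choose $q$ with $R^*<q<R_-(\beta)$. Since $R_+(\beta)<q$ and $\theta_k<q$, we have $E_+(\beta)\le ckq^{N_k}\Delta_k$. Now (14) and (16) give
$$R_-(\beta)^{N_k}\le ck^4q^{N_k}+k^2e^{-c'k},$$
which is false for large $k$. So the step decreases whenever $\lambda_k\ge\beta$.

Exchanging the signs and using $R_-(\alpha)<R^*<R_+(\alpha)$ shows that the step increases whenever $\lambda_k\le\alpha$. The changes $\log(1+1/k)$ of $\log\lambda_k$ tend to zero and have infinite sum. Hence $\alpha\le\liminf\lambda_k\le\limsup\lambda_k\le\beta$. As $\alpha$ and $\beta$ are arbitrary, $\lambda_k\to\lambda^*$.

*The rate.* Fix $R^*<q_1<q<1$. In a suitable norm on $V\times V$, the linear Popov iteration has norm less than $q_1$ at $\lambda^*$, and hence at all nearby steps. By (15),
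$$\|y^{N_k}-x^*\|\le\big(ckq_1^{N_k}+ce^{-c'k}\big)d_k\le q^{N_k}d_k.$$
Both conditions of Step 4 then hold for large $k$, so $\|u^{k+1}-x^*\|\le q^{N_k}\|u^k-x^*\|$. Finally, $\sum_{j<k}N_j/n_k\to1$, and $q>R^*$ was arbitrary. ∎

The following example shows that $R^*$ can be far better than the local rate of any step based on the Lipschitz constant.

**Example 3.1.** As in the experiment of [4], let $C=[-5,5]^M$ and $A(x)=Jx$ with $J$ positive definite, though here not symmetric. Take $J_{ij}=1$ for $i\ge j$ and $J_{ij}=0$ otherwise, with $M\ge2$. Then $J+J^\top=I+\mathbf 1\mathbf 1^\top$, the solution $x^*=0$ is regular, and
$$L=\|J\|\ge\langle J\mathbf 1,\mathbf 1\rangle/M=(M+1)/2.$$
The only eigenvalue of $J$ is 1, and $z_\pm(1/2)=\pm1/\sqrt2$. So $\lambda^*=1/2$, and Algorithm 3.1 almost surely has asymptotic rate at most $1/\sqrt2$ per evaluation, in every dimension. In contrast, every constant step $\lambda\le1/L$ has
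$$R(\lambda)\ge z_+(\lambda)\ge1-\lambda\ge1-\frac2{M+1}.$$
Asymptotically, such a step needs at least $(M-1)(\ln2)/4$ times as many evaluations per digit of accuracy.

## 4. Conclusion

For unconstrained monotone affine problems, test (3) tells on which side of the current step the best constant step lies. It does so for every starting point and horizon, up to a dimension-free factor in the discounted residual. For Lipschitz pseudomonotone problems on polyhedra with a regular solution, it leads to an algorithm that almost surely attains the best constant-step local rate. The second result is asymptotic, and we have not bounded its initial phase or tested it numerically. The benchmark throughout is Popov's method with a constant step. Variable schedules, studied for biaffine games in [15], are not part of the comparison.
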